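# Minimax Prediction Sets under Factorized Dataset Shift with Black-Box Nuisance Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrating a prediction set for an unlabeled population requires estimated nuisance functions, and standard guarantees deteriorate with the product of two estimation errors. We determine the best possible dependence on these errors when the source and target densities are built from shared factors. The number of variables is fixed, and densities are bounded above and below relative to a product measure. Each factor is known only through a pilot estimate and a bound on its $L^r$ error, for a suitable $r$. For every such design and every nondegenerate score, we find the minimax over-coverage of finite-sample probably approximately correct threshold sets, up to constants. The nuisance contribution is a product of errors over a connected set of factors, selected by a finite linear system. Under covariate shift, $L^2$ errors suffice and the product runs along a path from the shift to the outcome. If every such path has at least $\ell$ factors, errors of order $n^{-1/(2\ell)}$ permit root-$n$ calibration, in place of the familiar $n^{-1/4}$. Our method, PredSet-Wick, evaluates an identification formula at empirical measures, with Wick products replacing ordinary products.

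## 1 Introduction

A prediction set is *probably approximately correct* (PAC) if, with high confidence over the calibration data, it misses a new outcome with small probability. When calibration and test data have the same law, order statistics give such sets (Wilks, 1941; Vovk, 2013). Finite-sample guarantees are also available under a known covariate shift (Tibshirani et al., 2019; Park et al., 2022). Wang and Goel (2026) and Pournaderi (2026) give bounds with estimated likelihood ratios.

Qiu, Dobriban and Tchetgen Tchetgen (2023), henceforth QDT, studied an unknown covariate shift. They showed that, for continuous data, finite-sample validity under all such shifts forces uninformative sets. Their method, PredSet-1Step, is asymptotically PAC when the errors in the likelihood ratio and in the conditional coverage error have product $o(n^{-1/2})$. They identified this product as the likely main obstacle to accurate calibration. It also appears in Yang et al. (2024), and sums of pairwise products arise for more general shifts (Li and Luedtke, 2023; Qiu et al., 2024).

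The structure-agnostic framework of Balakrishnan et al. (2023) asks whether such remainders can be improved when nuisance estimates come with error bounds and nothing else. For average treatment effects, Jin and Syrgkanis (2024) showed that they cannot. In the partially linear model, improvements follow from assumptions on the treatment noise (Mackey et al., 2018; Jin et al., 2025) or from finer information about the learners (Gu et al., 2026; Hu and Simchi-Levi, 2026). A recent preprint (arXiv:2612.31778) obtains a product of several errors in a treatment effect problem. Higher-order influence functions reduce bias by exploiting approximation in a known basis (Robins et al., 2008).

A different kind of information is often available. We may know which variables each mechanism involves, and which mechanisms the populations share, while knowing nothing about their smoothness. This paper determines what that information is worth. Our results assume a fixed factorization and densities bounded above and below.

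Our main result, Corollary 1, gives the minimax over-coverage of PAC threshold sets for every such factorization, under a nondegenerate score and $L^r$ error bounds. It also gives the minimax error for estimating the coverage. In effect, every connected set of factors acts as one additional unknown, whose size is the product of its members' errors. The rate is set by the unknowns that no linear combination of the sources eliminates. To our knowledge, neither this formula nor an estimator attaining it was previously available.

For covariate shift, the rate becomes
$$
n^{-1/2}+\max_{\pi}\prod_{a\in\pi}\varepsilon_a ,
$$
where $\varepsilon_a$ bounds the $L^2$ error of factor $a$, and $\pi$ ranges over paths from a shifted factor to the outcome factor (Theorem 3). A path with two factors gives the product in QDT. Longer paths give remainders of arbitrarily high order, and the estimator can retain the influence function of PredSet-1Step (Theorem 4).

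Section 2 introduces the model and the lower bound. Section 3 develops the algebra behind the method, and Section 4 presents the method. Section 5 treats covariate shift and two designs with several sources. All proofs are in the Supplementary Material.

## 2 Problem setup and assumptions

### 2.1 Basic setting

Write a data point as $O=(X,Y)=(O_1,\dots,O_d)$. Coordinate $j$ has a known reference probability measure $\mu_j$ and is of one of two types.

- A *continuous* coordinate lies in a standard Borel space on which $\mu_j$ has no atoms. It may be a whole block of features.
- A *categorical* coordinate lies in a finite set on which $\mu_j$ is uniform.

Densities and $L^r$ norms refer to $\mu=\bigotimes_j\mu_j$. We observe independent samples $O_{e1},\dots,O_{en}$ from source densities $p_e$, $e=1,\dots,J$. The target density is $p_0$. Unlabeled samples are covered in Section 5.1.

We are given fixed pilot densities $\bar p_0,\dots,\bar p_J$, which may have been fitted on separate data. Let $\mathcal F$ be a finite set of *factors*. Each factor $a$ has a nonempty *scope* $V_a\subseteq[d]$, and population $e$ uses a subset $\mathcal F_e\subseteq\mathcal F$.

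**Condition 1 (Shared factors).** There are functions $h_a$ of $o_{V_a}$ such that, with $h_S=\prod_{a\in S}h_a$ and normalizing constants $N_e$,
$$
p_e=\bar p_e\,h_{\mathcal F_e}/N_e,\qquad e=0,\dots,J.
$$

For example, if $p_e\propto\prod_{a\in\mathcal F_e}\psi_a$ and $\bar p_e\propto\prod_{a\in\mathcal F_e}\hat\psi_a$, then $h_a=\psi_a/\hat\psi_a$.

**Condition 2 (Boundedness and pilot accuracy).** For known $B\ge2$, $r\in[1,\infty]$ and $\varepsilon_a\in[0,1]$, all $\bar p_e$ and $h_a$ take values in $[1/B,B]$, and $\|h_a-1\|_r\le\varepsilon_a$.

Let $\mathcal M$ contain all $P=(p_0,\dots,p_J)$ satisfying these conditions. It includes the pilot $\bar P$. Put $\bar\varepsilon=\max_{a\in\mathcal F_0}\varepsilon_a$. Empty maxima are zero throughout.

The *design* consists of the coordinate types, the numbers of categories, the scopes and the sets $\mathcal F_e$. Unless stated otherwise, positive constants $c$ and $\mathscr C$ depend only on the design and $B$, and may change between occurrences.

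Fix a measurable real-valued score $s$ and levels $\alpha,\delta\in(0,1)$. As in QDT, consider the sets $C_\tau(x)=\{y:s(x,y)\ge\tau\}$. Define
$$
Z_\tau(o)=\mathbf 1\{s(o)<\tau\},\qquad \Psi_\tau(P)=\int Z_\tau\,p_0\,d\mu .
$$
A possibly randomized threshold $\hat\tau$ is *PAC on $\mathcal M$* if $\Pr_P\{\Psi_{\hat\tau}(P)\le\alpha\}\ge1-\delta$ for every $P\in\mathcal M$. Among such thresholds we want the least conservative, so we study the minimax over-coverage
$$
\mathfrak O_n=\inf_{\hat\tau\text{ PAC on }\mathcal M}\ \sup_{P\in\mathcal M}\mathbb E_P\{\alpha-\Psi_{\hat\tau}(P)\}_+ .
$$

**Condition 3 (Nondegenerate score).**

(a) The law of $s$ under $\mu$ has no atoms. Fix $\bar\tau$ with $\Psi_{\bar\tau}(\bar P)=\alpha$.

(b) For some $\kappa>0$ and every coordinate $j$ belonging to a scope, $\operatorname{Var}\{\mathbb E(Z_{\bar\tau}\mid O_j)\}\ge\kappa$ under $\bar p_0$.

Part (b) says that miscoverage is not independent of any such coordinate. It is used only for lower bounds. We also write
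$$
\mathfrak E_n=\inf_T\sup_{P\in\mathcal M}\mathbb E_P|T-\Psi_{\bar\tau}(P)|
$$
for the minimax error in estimating the coverage error.

### 2.2 Identification and a lower bound

Suppose that $\lambda\in\mathbb R^J$ satisfies $\sum_{e\ge1}\lambda_e\mathbf 1\{a\in\mathcal F_e\}=\mathbf 1\{a\in\mathcal F_0\}$ for every factor $a$. The target is then identified by
$$
p_0/\bar p_0\ \propto\ \prod_{e\ge1}(p_e/\bar p_e)^{\lambda_e}. \tag{1}
$$
Formulas of this type appear in Bravo-Hermsdorff et al. (2023). They involve pointwise products of unknown densities, so they do not by themselves yield finite-sample guarantees. For that purpose we need the analogous equations for sets of factors.

Call two factors *adjacent* if their scopes share a continuous coordinate. A *cluster* is a nonempty connected set $K$ of factors. Write
$$
V_K=\bigcup_{a\in K}V_a,\qquad \varepsilon_K=\prod_{a\in K}\varepsilon_a,\qquad \mathcal K_j=\{\text{clusters }K: j\in V_K\}.
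$$
We say that $\lambda$ *balances* $K$ if
$$
\gamma_\lambda(K):=\sum_{e=1}^J\lambda_e\mathbf 1\{K\subseteq\mathcal F_e\}-\mathbf 1\{K\subseteq\mathcal F_0\}=0 .
$$
The central quantity of this paper is
$$
\rho=\max_{j\in[d]}\ \min_{\lambda\in\mathbb R^J}\ \max\{\varepsilon_K: K\in\mathcal K_j,\ \gamma_\lambda(K)\ne0\}. \tag{2}
$$
To compute the $j$th term, impose the balance equations in decreasing order of $\varepsilon_K$. Record $\varepsilon_K$ when the system first becomes inconsistent, and record zero if it never does.

**Theorem 1 (Lower bound).** Under Conditions 1–3, for every $n\ge1$ and every $r$,
$$
\min(\mathfrak O_n,\mathfrak E_n)\ \ge\ c\,\kappa\,\{\rho+\min(\bar\varepsilon,n^{-1/2})\},
$$
where $c$ also depends on $\delta$. For every PAC threshold, the bound on expected over-coverage holds at $P=\bar P$.

Thus the cost is paid even when the pilots happen to be correct. The proof hides random signs in fine partitions of the continuous coordinates. Related devices appear in Robins and Ritov (1997), Shah and Peters (2020), Jin and Syrgkanis (2024), and Liu et al. (2026). We arrange the signs along spanning trees, in the spirit of the parity examples of Shpitser and Pearl (2006).

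## 3 Overview and preliminaries of proposed method

We replace the products in (1) by a product with two properties. It can be evaluated at empirical measures with root-$n$ error, and it agrees with ordinary multiplication for functions that share no continuous coordinate. The associated logarithm then decomposes into one term for each cluster.

### 3.1 The Wick product

Identify an integrable function $F$ with the signed measure $F\,d\mu$, and let $\|\cdot\|$ denote the total variation norm. For a finite signed measure $F$, let $E_jF$ be obtained by integrating out coordinate $j$ and reattaching an independent coordinate with law $\mu_j$. The $E_j$ are commuting projections of norm one.

Let $U$ be the set of continuous coordinates. Let $\mathcal B$ be the set of joint values, or *strata*, of the categorical coordinates. Put $F_b=|\mathcal B|\,F(\{b\}\times\cdot)$ for $b\in\mathcal B$. The Hoeffding (1948) components $F_{b,T}$, for $T\subseteq U$, are defined by
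$$
F_{b,T}\otimes\mu_{U\setminus T}=\prod_{j\in T}(I-E_j)\prod_{j\in U\setminus T}E_j\,F_b .
$$
The *scalar part* of $F$ is the function $F^\circ(b)=F_{b,\varnothing}$. Define $F\diamond G$ through its components:
$$
(F\diamond G)_{b,T}=\sum_{T'\subseteq T}F_{b,T'}\otimes G_{b,T\setminus T'} . \tag{3}
$$
This is a version for measures of the discrete Wick product (Holden et al., 1992). For example, if coordinates 1 and 2 are continuous and $f,g$ have mean zero, then $f(o_1)\diamond g(o_2)=f(o_1)g(o_2)$, while $f(o_1)\diamond g(o_1)=0$.

For $F^\circ>0$ and arbitrary $G$, set
$$
\operatorname{Log}F=\log F^\circ-\sum_{k=1}^d\frac{(1-F/F^\circ)^{\diamond k}}{k},\qquad
\operatorname{Exp}G=e^{G^\circ}\sum_{k=0}^d\frac{(G-G^\circ)^{\diamond k}}{k!}.
$$

**Lemma 1 (Wick algebra).**

(i) The product $\diamond$ is bilinear, commutative and associative, has unit $1$, and satisfies $\|F\diamond G\|\le\mathscr C\|F\|\|G\|$.

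(ii) If $F$ and $G$ are functions with no continuous argument in common, then $F\diamond G=FG$.

(iii) Log and Exp are mutually inverse, and $\operatorname{Log}(F\diamond G)=\operatorname{Log}F+\operatorname{Log}G$. If $F^\circ>0$, then $F$ has the inverse $F^{\diamond-1}=(F^\circ)^{-1}\sum_{k=0}^d(1-F/F^\circ)^{\diamond k}$.

(iv) If $F$ is a function of $o_A$ only, then so is $\operatorname{Log}F$.

### 3.2 Cluster expansion

The next lemma takes the place of the usual second-order remainder calculation. Its Möbius inversion step is familiar from statistical mechanics (Kotecký and Preiss, 1986).

**Lemma 2 (Cluster expansion).** Suppose that $1/B\le h_a\le B$ for all $a$. There are functions $\phi_K$ of $o_{V_K}$, indexed by clusters, such that
$$
\operatorname{Log}h_S=\sum_{K\subseteq S}\phi_K\qquad\text{for every }S\subseteq\mathcal F .
$$
If $K'\subseteq K$ and no continuous coordinate lies in more than $r$ of the scopes of $K'$, then
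$$
\|\phi_K\|\le\mathscr C\prod_{a\in K'}\|h_a-1\|_r .
$$

## 4 PredSet-Wick

### 4.1 Estimator of the coverage error

Let $D_j=(I-E_j)E_{j+1}\cdots E_d$. This operator annihilates functions that do not depend on $o_j$. Moreover, $\sum_jD_jF$ equals $F$ minus the constant $\int dF$.

**Algorithm 1 (Wick estimator of $\Psi_\tau$).**

1. For each $j$, choose $\lambda_j\in\mathbb R^J$ attaining the minimum in (2). Replace it by the least-norm solution of the balance equations that it satisfies.
2. For each source, form the weighted empirical measure
$$
\hat R_e=\frac1n\sum_{i=1}^n\xi_{ei},\qquad \xi_{ei}=\frac{\delta_{O_{ei}}}{\bar p_e(O_{ei})},
$$
where $\delta_o$ is the point mass at $o$.
3. Compute
$$
\Theta(\hat R)=\operatorname{Exp}\Big(\sum_{j=1}^d\sum_{e=1}^J\lambda_{je}\,D_j\operatorname{Log}\hat R_e\Big).
$$
4. Return
$$
\hat\Psi_\tau=\frac{\int Z_\tau\,\bar p_0\,d\Theta(\hat R)}{\int\bar p_0\,d\Theta(\hat R)},
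$$
truncated to $[0,1]$. If a logarithm or the ratio is undefined, return $1$.

The algorithm uses no bandwidth or basis. Let $r_0$ be the largest number of factors in a single $\mathcal F_e$ whose scopes contain a common continuous coordinate.

**Theorem 2 (Finite-sample error bound).** Suppose that Conditions 1 and 2 hold with $r\ge r_0$. There is $\mathscr C_0$, depending only on the design and $B$, such that for every score, every $n\ge1$, every $\delta\in(0,1)$ and every $P\in\mathcal M$,
$$
\Pr_P\Big\{\sup_\tau|\hat\Psi_\tau-\Psi_\tau(P)|\le\Lambda_n\Big\}\ge1-\delta,\qquad
\Lambda_n=\mathscr C_0\Big(\rho+\sqrt{\log(2/\delta)/n}\Big).
$$

### 4.2 Confidence upper bound and selection of threshold

PredSet-Wick returns $C_{\hat\tau}$, where
$$
\hat\tau=\sup\{\tau\in\mathbb Q:\hat\Psi_\tau+\Lambda_n\le\alpha\},\qquad\sup\varnothing=-\infty . \tag{4}
$$
When $\bar\varepsilon<n^{-1/2}$, the pilot is already more accurate than the sample. In that case we use (4) with $\Psi_\tau(\bar P)$ as the estimate and $\mathscr C\bar\varepsilon$ as the margin.

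**Corollary 1 (Main result).** Under Conditions 1 and 2 with $r\ge r_0$, PredSet-Wick is PAC on $\mathcal M$ at every sample size. If Condition 3 also holds, then
$$
\mathfrak O_n\ \asymp\ \mathfrak E_n\ \asymp\ \rho+\min(\bar\varepsilon,n^{-1/2}),
$$
and PredSet-Wick attains this order of over-coverage. The constants depend only on the design, $B$, $\delta$ and $\kappa$.

**Remark 1.** Suppose that all $\varepsilon_a$ equal $\varepsilon$. Let $\ell$ be the smallest integer such that, for some $j$, the clusters in $\mathcal K_j$ of size at most $\ell$ cannot all be balanced. Then $\rho=\varepsilon^\ell$, so root-$n$ calibration is possible exactly when $\varepsilon=O(n^{-1/(2\ell)})$. If there is no such $\ell$, even inconsistent pilots suffice.

**Remark 2.** Relaxing PAC to an asymptotic guarantee that is uniform over $\mathcal M$ does not improve the rate. Such a procedure is eventually PAC with $(1+\delta)/2$ in place of $\delta$, so Theorem 1 applies to it.

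## 5 Applications

### 5.1 Unknown covariate shift

Let $Y=O_d$. We observe $n$ source pairs $(X_i,Y_i)$ with density $p(x)k(y\mid x)$ and, independently, $n$ target covariates $X_i^*$ with density $q$. The target law has density $qk$.

The pilots are $\bar p,\bar q,\bar k$, with $\bar p\bar k$ and $\bar q\bar k$ taking values in $[1/B,B]$. Both $k$ and $\bar k$ are conditional densities depending on $x$ only through $x_A$, where $A$ may include all covariates. Assume that
$$
p\propto\bar p\,h_{\mathcal G},\qquad q\propto\bar q\,h_{\mathcal G}h_{\mathcal S},\qquad k=\bar k\,h_{\mathrm y}. \tag{5}
$$
The disjoint sets $\mathcal G$ and $\mathcal S$ consist of factors on the covariates. Those in $\mathcal G$ describe the error in the source covariate density. Those in $\mathcal S$ describe the error in the likelihood ratio $w=q/p$. The outcome factor $\mathrm y$ has scope $A\cup\{d\}$.

Let $\mathcal M_{\rm cs}$ be the model (5) with $1/B\le h_a\le B$ and $\|h_a-1\|_2\le\varepsilon_a$. Define
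$$
\rho_{\rm path}=\max_\pi\prod_{a\in\pi}\varepsilon_a ,
$$
where $\pi$ ranges over paths of adjacent factors from $\mathcal S$ to $\mathrm y$, endpoints included.

We apply Algorithm 1 with $\bar p_0=\bar q\bar k$, all $\lambda_j=(1,-1,1)$, and
$$
\xi_{1i}=\frac{\delta_{(X_i,Y_i)}}{\bar p(X_i)\bar k(Y_i\mid X_i)},\qquad
\xi_{2i}=\frac{\delta_{X_i}\otimes\mu_d}{\bar p(X_i)},\qquad
\xi_{3i}=\frac{\delta_{X_i^*}\otimes\mu_d}{\bar q(X_i^*)} .
$$
Then $\Theta(\hat R)$ is a positive multiple of
$$
\hat R_1\diamond\hat R_3\diamond\hat R_2^{\diamond-1}
=(\hat R_1-\hat R_2+\hat R_3)+(\hat R_1-\hat R_2)\diamond(\hat R_3-\hat R_2)\diamond\hat R_2^{\diamond-1}. \tag{6}
$$
Integrating the first bracket against $Z_\tau\bar q\bar k$ gives the two-sample version of QDT's one-step estimator. The last term is a correction to it. The estimator uses neither the scopes nor the $\varepsilon_a$, which enter only the margin.

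**Theorem 3 (Path formula).** On $\mathcal M_{\rm cs}$, this estimator satisfies the bound of Theorem 2 with $\rho_{\rm path}$ in place of $\rho$, and the corresponding threshold (4) is PAC. Suppose also that Condition 3(a) holds, that $\varepsilon_{\mathrm y}\ge n^{-1/2}$, and that under $\bar q\bar k$,
$$
\mathbb E\big[\{\mathbb E(Z_{\bar\tau}\mid X_A,Y)-\mathbb E(Z_{\bar\tau}\mid X_A)\}^2\big]\ge\kappa>0. \tag{7}
$$
Then, over $\mathcal M_{\rm cs}$ and with constants as in Corollary 1,
$$
\mathfrak O_n\asymp\mathfrak E_n\asymp n^{-1/2}+\rho_{\rm path}.
$$

If the score depends only on $(x_A,y)$, then (7) says that the covariates do not determine miscoverage.

**Example 1 (No structure).** Treat $X$ as one continuous coordinate that lies in every scope, with a single shift factor $\mathrm w$. Then $\rho_{\rm path}=\varepsilon_{\mathrm w}\varepsilon_{\mathrm y}$, so a product of two errors is optimal here. It vanishes when either nuisance is known. When both error bounds are constant, over-coverage cannot tend to zero. This is a counterpart, for bounded densities, of Lemma 1 in QDT.

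**Example 2 (A chain of covariates).** Let $X_1,\dots,X_m$ be continuous, and let $\mathcal G$ have scopes $\{i,i+1\}$. Suppose that the shift acts on $X_1$ and that the outcome depends on $X_m$. With a common error $\varepsilon$, we get $\rho_{\rm path}=\varepsilon^{m+1}$.

In comparison, the one-step estimator can have bias of order $\varepsilon^2$. Take $p=\bar p=\bar q$ and $w=1+\varepsilon f(x_1)$, and let the error in the conditional miscoverage be $\varepsilon g(x_m)$. Its bias is then $-\varepsilon^2\operatorname{Cov}\{f(X_1),g(X_m)\}$.

The smaller bias need not cost any first-order variance. Write $\mathcal E_\tau(x)=\int Z_\tau(x,y)k(y\mid x)\,d\mu_d(y)$.

**Theorem 4 (Asymptotic linearity).** Fix the design and $B$, and let the pilots, the law $P\in\mathcal M_{\rm cs}$ and $\tau$ vary with $n$. Suppose that $\varepsilon_a\to0$ for $a\in\mathcal S\cup\{\mathrm y\}$ and that $\rho_{\rm path}=o(n^{-1/2})$. Then
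$$
\hat\Psi_\tau=\frac1n\sum_{i=1}^n\Big[w(X_i)\{Z_\tau(X_i,Y_i)-\mathcal E_\tau(X_i)\}+\mathcal E_\tau(X_i^*)\Big]+o_p(n^{-1/2}).
$$

This is the pointwise, two-sample form of the expansion in Theorem 2 of QDT. Within model (5), the path condition replaces their condition on a product of two errors.

### 5.2 Several source populations

In both examples, all factors have the same scope, and it contains a continuous coordinate.

**Example 3 (Simultaneous shifts).** The target has $m$ factors, and there is one source for each nonempty subset of at most $k<m$ of them. The balance equations for $|K|\le k$ are triangular and hence solvable. No larger cluster can be balanced. Therefore $\rho$ is the product of the $k+1$ largest errors.

**Example 4 (Two kinds of robustness that cannot be combined).** Let $\mathcal F_0=\{3\}$, and let the sources have factor sets $\{1,3\}$, $\{2,3\}$, $\{1\}$ and $\{2\}$. The equations for the clusters $\{3\}$, $\{1,3\}$ and $\{2,3\}$ are inconsistent. Dropping any one of them leaves a solvable system. Hence
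$$
\rho=\varepsilon_3\min(\varepsilon_1,\varepsilon_2).
$$
Knowing any one factor gives the parametric rate, yet the triple product $\varepsilon_1\varepsilon_2\varepsilon_3$ is not attainable in general. Indeed, under Condition 3, no estimator of $\Psi_{\bar\tau}$ is uniformly consistent on the union of the models with errors $(0,1,1)$ and $(1,0,1)$. See Section S3.

## 6 Conclusion

For bounded factor models of dataset shift, formula (2) gives the minimax cost of black-box nuisance errors. The usual doubly robust remainder corresponds to an unbalanced cluster of size two. Other designs give products of any order, or minima of products.

Three limitations remain. Our constants grow quickly with the number of coordinates and factors, so the finite-sample margin will be conservative, and we have not studied it numerically. The optimality statements concern thresholds of a given score. Finally, the upper bound applies to Bayesian networks satisfying Conditions 1 and 2, but the general lower bound perturbs unnormalized factors. Requiring every factor to be a conditional density could permit faster rates, which we have not determined.

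# Supplementary Material

## S1 The Wick algebra (Lemmas 1 and 2)

**Proof of Lemma 1.** The map $F\mapsto(F_{b,T})$ is a linear bijection onto families of signed measures that vanish when any one of their coordinates is integrated out. Its inverse is
$$
F_b=\sum_{T\subseteq U}F_{b,T}\otimes\mu_{U\setminus T}.
$$
Tensor products preserve the vanishing property, so (3) is well defined.

The $T$-component of a $k$-fold product is a sum over ordered splittings of $T$ into $k$ possibly empty parts. This gives commutativity, associativity and the unit. The norm bound follows from $\|F_{b,T}\|\le2^d|\mathcal B|\,\|F\|$, proving (i).

A function has nonzero components only on subsets of its continuous arguments. In (ii), every component of $F$ is therefore disjoint from every component of $G$, and (3) retains all terms of the ordinary product. The same observation shows that the functions of $o_A$ form a subalgebra, proving (iv).

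If $N^\circ=0$, then $N^{\diamond(d+1)}=0$, because every splitting into $d+1$ parts has an empty part. The series for Log, Exp and the inverse are thus terminating formal power series in a commutative algebra. Their usual identities give (iii). ∎

**Proof of Lemma 2.** For any $K\subseteq\mathcal F$, define
$$
\phi_K=\sum_{S\subseteq K}(-1)^{|K\setminus S|}\operatorname{Log}h_S .
$$
Möbius inversion gives $\operatorname{Log}h_S=\sum_{K\subseteq S}\phi_K$, with $\phi_\varnothing=0$. By Lemma 1(iv), $\phi_K$ depends only on $o_{V_K}$.

Suppose that $K$ splits into nonempty sets $K_1,K_2$ with no adjacency between them. Lemma 1(ii) and (iii) give
$$
\operatorname{Log}h_S=\operatorname{Log}h_{S\cap K_1}+\operatorname{Log}h_{S\cap K_2},\qquad S\subseteq K .
$$
Both alternating sums vanish, so $\phi_K=0$. Only clusters remain.

For the bound, put $u_a=h_a-1$ and $H(t)=\prod_{a\in K}(1+t_au_a)$ for $t\in[0,1]^K$. The values of $H(t)$ lie in $[B^{-|K|},B^{|K|}]$, so $\|H(t)^{\diamond-1}\|\le\mathscr C$. Write $\partial_S=\prod_{a\in S}\partial/\partial t_a$. The fundamental theorem of calculus gives
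$$
\phi_K=\int_{[0,1]^K}\partial_K\operatorname{Log}H(t)\,dt .
$$
Differentiating $\operatorname{Exp}\operatorname{Log}H=H$ gives $\partial_a\operatorname{Log}H=H^{\diamond-1}\diamond\partial_aH$. By induction,
$$
\partial_K\operatorname{Log}H=\sum_{\{S_1,\dots,S_m\}}(-1)^{m-1}(m-1)!\ H^{\diamond-m}\diamond\partial_{S_1}H\diamond\cdots\diamond\partial_{S_m}H, \tag{S1}
$$
where the sum runs over partitions of $K$.

We use Finner's (1992) inequality. On a product probability space, if every coordinate is an argument of at most $r$ of the functions $f_a$, then $\int\prod_a|f_a|\le\prod_a\|f_a\|_r$. Applying it within each stratum gives
$$
\|\partial_SH\|\le\mathscr C\int\prod_{a\in S\cap K'}|u_a|\,d\mu\le\mathscr C\prod_{a\in S\cap K'}\|u_a\|_r .
$$
Insert this into (S1) and apply Lemma 1(i). ∎

## S2 Upper bounds (Theorem 2 and Corollary 1)

**Proof of Theorem 2.** Put $R_e=p_e/\bar p_e=h_{\mathcal F_e}/N_e$. These functions are bounded above and below by positive constants. Step 1 of Algorithm 1 produces one of finitely many vectors, so $|\lambda_{je}|\le\mathscr C$. We may assume that $\rho+\sqrt{\log(2/\delta)/n}$ is below a small constant, since otherwise the claim is trivial.

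*Step 1: Bias.* The operator $D_j$ annihilates constants and every $\phi_K$ with $K\notin\mathcal K_j$. Lemma 2 therefore gives
$$
\sum_{j,e}\lambda_{je}D_j\operatorname{Log}R_e=\operatorname{Log}R_0-c_0+\Delta,\qquad
\Delta=\sum_j\sum_{K\in\mathcal K_j}\gamma_{\lambda_j}(K)\,D_j\phi_K, \tag{S2}
$$
where $c_0=\int\operatorname{Log}R_0\,d\mu$ and $|c_0|\le\mathscr C$.

A cluster with a nonzero coefficient lies in some $\mathcal F_e$, so Lemma 2 applies with $K'=K$. It also satisfies $\varepsilon_K\le\rho$. Hence $\|\Delta\|\le\mathscr C\rho$. Since $\Theta(R)=e^{-c_0}R_0\diamond\operatorname{Exp}\Delta$,
$$
\|\Theta(R)-e^{-c_0}R_0\|\le\mathscr C\rho . \tag{S3}
$$

*Step 2: Form of the estimator.* Let $R^\circ$ denote the finite vector $(R_e^\circ(b))_{e\ge1,\,b}$. Taking scalar parts commutes with $D_j$, so the scalar part of the exponent in $\Theta$ is a smooth function of $R^\circ$. Expanding the finite series gives, for all inputs with positive scalar parts,
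$$
\Theta(R)=\sum_{l}g_l(R^\circ)\,\Pi_l(R_{e_{l1}},\dots,R_{e_{lm_l}}). \tag{S4}
$$
The number of terms and the orders $m_l$ are bounded in terms of the design. Each $g_l$ is smooth on the positive orthant.

Each $\Pi_l$ restricts its arguments to strata and takes their marginals on disjoint, possibly empty, sets of continuous coordinates. It then forms their tensor product, attaches $\mu$ on the remaining continuous coordinates, and places the result in a stratum. In particular, $\Pi_l$ is multilinear and preserves nonnegativity. By Fubini's theorem, it commutes with expectation when its arguments are independent.

*Step 3: Sampling error.* We use only that the tuples $(\xi_{1i},\dots,\xi_{Ji})$ are i.i.d. in $i$, and that $\xi_{ei}$ is nonnegative with bounded mass and mean $R_e$. Dependence within a tuple is allowed.

Fix $l$ with $m=m_l\ge1$. The measure $\Pi_l(\hat R)$ is an average over $n^m$ choices of indices. Restricting the average to distinct indices changes it by at most $\mathscr C/n$ in total variation. As in Hoeffding (1963), the restricted average is an average over permutations of means over $n'=\lfloor n/m\rfloor$ disjoint blocks.

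For one permutation, let $\nu_1,\dots,\nu_{n'}$ be the block measures multiplied by $\bar p_0$. They are i.i.d. and nonnegative, with mean $\bar p_0\Pi_l(R)$ and mass at most some $M\le\mathscr C$. Given these measures, draw $S_i$ independently from the image of $\nu_i/M$ under $s$, placing any remaining mass at $+\infty$. Then the $S_i$ are i.i.d., and
$$
\nu_i(s<\tau)=M\Pr(S_i<\tau\mid\nu_i).
$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the uniform error of their empirical distribution function exceeds $x$ with probability at most $2e^{-2n'x^2}$. Its sub-Gaussian Orlicz norm is therefore at most $\mathscr C/\sqrt{n'}$. Conditional expectation and averaging over permutations do not increase this norm. Thus
$$
\Big\|\sup_{\tau\le\infty}\Big|\int Z_\tau\bar p_0\,d\{\Pi_l(\hat R)-\Pi_l(R)\}\Big|\,\Big\|_{\psi_2}\le\mathscr C/\sqrt n .
$$
Hoeffding's inequality gives the same bound for each entry of $\hat R^\circ-R^\circ$. The $g_l$ are Lipschitz on a fixed compact neighborhood of the possible values of $R^\circ$. A union bound, (S3) and (S4) now give, with probability at least $1-\delta$,
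$$
\sup_{\tau\le\infty}\Big|\int Z_\tau\bar p_0\,d\Theta(\hat R)-e^{-c_0}\Psi_\tau(P)\Big|\le\mathscr C\Big(\rho+\sqrt{\log(2/\delta)/n}\Big).
$$
The case $\tau=\infty$ controls the denominator of $\hat\Psi_\tau$. Taking the ratio proves the theorem. ∎

**Proof of Corollary 1.** Let $W=\sup_\tau|\hat\Psi_\tau-\Psi_\tau|$. If $W\le\Lambda_n$, every $\tau$ in the set in (4) has $\Psi_\tau\le\alpha$. Left continuity then gives $\Psi_{\hat\tau}\le\alpha$, which proves the PAC property.

Every rational $\tau$ with $\Psi_\tau\le\alpha-\Lambda_n-W$ belongs to that set. Under Condition 3(a), $\Psi_\tau$ is continuous in $\tau$, so $\alpha-\Psi_{\hat\tau}\le\Lambda_n+W$. Integrating the tail bound of Theorem 2 gives $\mathbb EW\le\mathscr C(\rho+n^{-1/2})$.

Finally, $\|h_{\mathcal F_0}-1\|_1\le\mathscr C\bar\varepsilon$, and hence $\|p_0-\bar p_0\|_1\le\mathscr C\bar\varepsilon$. The same argument therefore applies to the pilot rule, with a deterministic error bound. Theorem 1 supplies the lower bounds. ∎

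## S3 Lower bounds (Theorem 1 and Example 4)

The next lemma shows that each cluster can imitate an additional factor, present in exactly those populations that contain the whole cluster.

**Lemma S1 (Clusters as hidden factors).** Let $\mathcal D$ be a set of clusters with $\varepsilon_K\ge\rho'>0$, where $\rho'\le1$. Let $|z_K|\le\mathscr C$ for $K\in\mathcal D$. Let $|\chi|\le1$, and suppose that each $K\in\mathcal D$ has a member $a_K$ whose scope contains all arguments of $\chi$. For $0<t\le c\rho'$, define probability measures
$$
dQ_e\propto\bar p_e\,(1+t\chi)^{m_e}\,d\mu,\qquad m_e=\sum_{K\in\mathcal D,\ K\subseteq\mathcal F_e}z_K .
$$
There is a sequence of priors on $\mathcal M$ with two properties:

(i) For each fixed $n$, the mixture law of the data converges in total variation to $\bigotimes_{e\ge1}Q_e^{\otimes n}$.

(ii) For each $\tau$, $\Psi_\tau(P)$ converges in prior probability to $Q_0(s<\tau)$.

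**Proof.** *Step 1: Auxiliary signs.* Choose a spanning tree of each $K\in\mathcal D$. Give every edge of every tree its own independent uniform sign. Attach that sign to a continuous coordinate shared by the scopes of the edge's endpoints. For $a\in K$, let $\sigma_{K,a}$ be the product of the signs on the edges at $a$ in the tree of $K$.

If $S$ is a nonempty proper subset of $K$, some edge has exactly one endpoint in $S$. If $S=K$, every sign occurs twice. Consequently,
$$
\mathbb E\prod_{a\in S}\sigma_{K,a}=\mathbf 1\{S=\varnothing\text{ or }S=K\}. \tag{S5}
$$

Let $\theta=2^{-|\mathcal F|-3}$, and set
$$
\eta_{K,a}=\theta\varepsilon_a\quad(a\ne a_K),\qquad
\eta_{K,a_K}=\frac{(1+t\chi)^{z_K}-1}{\prod_{a\in K\setminus\{a_K\}}\theta\varepsilon_a}.
$$
The numerator is at most $\mathscr Ct$ in absolute value, and $t\le c\,\varepsilon_K$. For small $c$, we therefore have $|\eta_{K,a}|\le\theta\varepsilon_a$ for every $a\in K$. Define
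$$
h_a(o,\sigma)=\prod_{K\in\mathcal D:\,a\in K}(1+\eta_{K,a}\sigma_{K,a}).
$$
Then $|h_a-1|\le e^{\varepsilon_a/8}-1\le\varepsilon_a/2$. By (S5) and independence across trees,
$$
\mathbb E_\sigma\prod_{a\in\mathcal F_e}h_a(o,\sigma)
=\prod_{K\in\mathcal D,\ K\subseteq\mathcal F_e}\Big(1+\prod_{a\in K}\eta_{K,a}\Big)=(1+t\chi)^{m_e}. \tag{S6}
$$

*Step 2: Hiding the signs.* Partition each continuous coordinate space into $L$ cells of equal reference measure. Replace each auxiliary sign by a random function of its attached coordinate, taking independent uniform sign values on the $L$ cells. Let $\omega$ denote all these values.

Each resulting $h_a^\omega$ depends only on $o_{V_a}$ and satisfies Condition 2. Thus $\omega$ defines a member $P^\omega$ of $\mathcal M$. Put
$$
f_e^\omega=\bar p_eh^\omega_{\mathcal F_e},\qquad f_e=\bar p_e(1+t\chi)^{m_e}.
$$
These functions are bounded above and below uniformly in $L$ and $\omega$.

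Suppose that $o^1,\dots,o^m$ occupy distinct cells in every continuous coordinate. Their sign vectors are then independent, so (S6) gives
$$
\mathbb E_\omega\prod_{i=1}^mf^\omega_{e_i}(o^i)=\prod_{i=1}^mf_{e_i}(o^i). \tag{S7}
$$
The excluded set has $\mu^{\otimes m}$-measure at most $dm^2/L$.

Let $L\to\infty$. The cases $m=1,2$ show that $\int_Hf_e^\omega\,d\mu\to\int_Hf_e\,d\mu$ in mean square for each measurable set $H$. This proves (ii), and also the convergence of the normalizing constants. Since those constants are bounded away from zero, the case $m=nJ$ proves (i). ∎

**Proof of Theorem 1.** *Step 1: A reduction.* Suppose that $Q_0$ has density $\bar p_0(1+t\chi)$, where $t\le1/2$, $|\chi|\le1$, and under $\bar p_0$,
$$
\mathbb E\chi=0,\qquad \mathbb E(Z_{\bar\tau}\chi)\ge\kappa . \tag{S8}
$$
Suppose also that a sequence of priors satisfies (ii) of Lemma S1. Assume that the total variation distance of their data laws from that of $\bar P$ is eventually at most $(1-\delta)/2$.

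Put $g=t\kappa$. We have $\alpha+g\le Q_0(s<\bar\tau)\le2\alpha$, so we can choose $\tau_1<\bar\tau$ with $\Psi_{\tau_1}(\bar P)=\alpha-g/3$. Since $1+t\chi\le2$,
$$
Q_0(s<\tau_1)\ge\alpha+g/3>\alpha .
$$
With prior probability tending to one, a PAC threshold must therefore satisfy $\Pr_P(\hat\tau\ge\tau_1)\le\delta$. It follows that $\Pr_{\bar P}(\hat\tau<\tau_1)\ge(1-\delta)/2$. Hence
$$
\mathbb E_{\bar P}\{\alpha-\Psi_{\hat\tau}(\bar P)\}_+\ge(1-\delta)g/6 .
$$

For an estimator $T$, consider the event $\{T\ge\alpha+g/2\}$. Its probability under $\bar P$ and the mixture probability of its complement eventually sum to at least $1/2$. Thus $\mathfrak E_n\ge g/8$.

For any coordinate $j$ in a scope, the function $\chi_j=\mathbb E_{\bar p_0}(Z_{\bar\tau}\mid O_j)-\alpha$ satisfies (S8). It remains to construct priors with the two required values of $t$.

*Step 2: The term $\rho$.* Suppose that $\rho>0$, and let $j$ attain the maximum in (2). No $\lambda$ balances every cluster in
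$$
\mathcal D=\{K\in\mathcal K_j:\varepsilon_K\ge\rho\}.
$$
Equivalently, the vector $(\mathbf 1\{K\subseteq\mathcal F_0\})_{K\in\mathcal D}$ is outside the span of the corresponding source vectors. There is therefore a vector $z$ with
$$
\sum_{K\in\mathcal D,\ K\subseteq\mathcal F_e}z_K=\mathbf 1\{e=0\},\qquad e=0,\dots,J .
$$
Only finitely many sets $\mathcal D$ can occur, so $z$ can be bounded in terms of the design. Apply Lemma S1 with $\chi=\chi_j$ and $t=c\rho$. Each source law $Q_e$ equals its pilot, while $Q_0$ has density $\bar p_0(1+t\chi_j)$. Step 1 applies.

*Step 3: The parametric term.* Suppose that $\bar\varepsilon>0$. Choose $a\in\mathcal F_0$ with $\varepsilon_a=\bar\varepsilon$, and choose $j\in V_a$. Set $h_a=1+t\chi_j$ with $t=c\min(\bar\varepsilon,n^{-1/2})$, and set all other factors to one.

Then $|p_e/\bar p_e-1|\le4t$ for every $e$. The chi-squared divergence of the data law from that of $\bar P$ is at most $(1+16t^2)^{nJ}-1$. For small $c$, Step 1 applies to this single alternative. The larger of the two resulting lower bounds is at least half their sum. ∎

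**Proof of the last claim in Example 4.** Apply Lemma S1 twice, with the same $\chi_j$ and the same small constant $t$.

- In the model with $\varepsilon_1=0$, take $z_{\{2,3\}}=1$.
- In the model with $\varepsilon_2=0$, take $z_{\{3\}}=1$ and $z_{\{1,3\}}=-1$.

In both cases, $m_e=1$ for the source $\{2,3\}$ and $m_e=0$ for the other sources. The limiting data laws therefore agree at every $n$. However, $m_0=0$ in the first case and $m_0=1$ in the second. The limiting values of $\Psi_{\bar\tau}$ differ by at least $t\kappa$, which rules out uniform consistency. ∎

## S4 Covariate shift (Theorems 3 and 4)

**Proof of Theorem 3.** Consider the four densities
$$
p_1=pk,\qquad p_2=p\bar k,\qquad p_3=q\bar k,\qquad p_0=qk .
$$
The first two have pilot $\bar p\bar k$, and the last two have pilot $\bar q\bar k$. They satisfy Condition 1 with
$$
\mathcal F_1=\mathcal G\cup\{\mathrm y\},\quad\mathcal F_2=\mathcal G,\quad\mathcal F_3=\mathcal G\cup\mathcal S,\quad\mathcal F_0=\mathcal G\cup\mathcal S\cup\{\mathrm y\}.
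$$
The measures $\xi_{ei}$ of Section 5.1 are nonnegative, have bounded mass, and have means $R_e$. For $\lambda=(1,-1,1)$,
$$
\gamma_\lambda(K)=-\mathbf 1\{K\cap\mathcal S\ne\varnothing,\ \mathrm y\in K\}.
$$

In any unbalanced cluster $K$, choose a shortest path $\pi$ from $\mathcal S$ to $\mathrm y$. No continuous coordinate lies in three of its scopes, since that would provide a shortcut. Lemma 2 with $K'=\pi$ and $r=2$ gives $\|\phi_K\|\le\mathscr C\rho_{\rm path}$. Hence $\|\Delta\|\le\mathscr C\rho_{\rm path}$ in (S2). The remaining steps of Section S2 give the error bound, the PAC property and the upper bounds on both minimax risks.

For the lower bound, let
$$
\chi=\mathbb E(Z_{\bar\tau}\mid X_A,Y)-\mathbb E(Z_{\bar\tau}\mid X_A),
$$
with expectations under $\bar q\bar k$. This function satisfies (S8) by (7), and $\int\chi\,\bar k\,d\mu_d=0$.

If $\rho_{\rm path}>0$, let $\pi$ attain it. Apply Lemma S1 with $\mathcal D=\{\pi\}$, $z_\pi=1$, $a_\pi=\mathrm y$ and $t=c\rho_{\rm path}$. Then $m_1=m_2=m_3=0$ and $m_0=1$.

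Because $Y$ belongs to only one scope, every sign is attached to a covariate. Thus $h_{\mathrm y}^\omega-1$ is $\chi$ multiplied by a function of $x_A$, and $\bar kh_{\mathrm y}^\omega$ is a conditional density. The priors are therefore supported on $\mathcal M_{\rm cs}$. The observed data are functions of independent samples from $p_1$ and $p_3$, so Step 1 in the proof of Theorem 1 gives the lower bound $c\kappa\rho_{\rm path}$.

Finally, the single alternative $h_{\mathrm y}=1+cn^{-1/2}\chi$ gives the lower bound $c\kappa n^{-1/2}$, as in Step 3 of that proof. ∎

**Proof of Theorem 4.** In the ratio defining $\hat\Psi_\tau$, we may replace $\Theta$ by
$$
\Xi(R)=R_1\diamond R_3\diamond R_2^{\diamond-1}.
$$
Since $k$ and $\bar k$ integrate to one, $N_1=N_2$ and $N_0=N_3$. Lemma 2 then gives
$$
\operatorname{Log}\Xi(R)-\operatorname{Log}R_0=\sum_K\gamma_\lambda(K)\phi_K .
$$
It follows that $\|\Xi(R)-R_0\|\le\mathscr C\rho_{\rm path}=o(n^{-1/2})$.

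The map $\Xi$ has an expansion of the form (S4). Hence $\int Z_\tau\bar q\bar k\,d\Xi(\hat R)$ is a smooth function of finitely many V-statistics with uniformly bounded kernels. Their Hoeffding decompositions and Taylor's theorem give
$$
\int Z_\tau\bar q\bar k\,d\{\Xi(\hat R)-\Xi(R)\}=\frac1n\sum_{i=1}^n(\zeta_i-\mathbb E\zeta_i)+O_p(n^{-1}).
$$
The linear term comes from the derivative of $\Xi$. With $F=R_3\diamond R_2^{\diamond-1}$ and $G=R_1\diamond R_2^{\diamond-1}$, it is
$$
\zeta_i=\int Z_\tau\bar q\bar k\,d\big(F\diamond\xi_{1i}-F\diamond G\diamond\xi_{2i}+G\diamond\xi_{3i}\big).
$$

Put $v=N_2/N_3$. We have $R_3=vR_2h_{\mathcal S}$ and $R_1=R_2h_{\mathrm y}$, so Lemma 1(i) gives $\|F-v\|+\|G-1\|\to0$. Let $\bar w=\bar q/\bar p$, and define $\bar{\mathcal E}_\tau$ using $\bar k$ in place of $k$. Uniformly over the observations,
$$
\zeta_i=v\bar w(X_i)\{Z_\tau(X_i,Y_i)-\bar{\mathcal E}_\tau(X_i)\}+\bar{\mathcal E}_\tau(X_i^*)+o(1).
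$$

Now $w=v\bar wh_{\mathcal S}$, so $\|v\bar w-w\|_2\to0$. Also, $\|\bar{\mathcal E}_\tau-\mathcal E_\tau\|_2\le\mathscr C\varepsilon_{\mathrm y}\to0$. Thus $\zeta_i$ differs by $o(1)$ in $L^2$ from the summand in Theorem 4, whose mean is $\Psi_\tau(P)$. Chebyshev's inequality gives the stated expansion for the numerator of $\hat\Psi_\tau$.

At $\tau=\infty$, that summand is identically one. The denominator is therefore $1+o_p(n^{-1/2})$, which completes the proof. ∎
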